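# A Lower Bound for Every Radius Rule of the Exact Trust-Region Newton Method on Large Separable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the choice of trust-region radii can achieve on extended functions under the stopping test $\|g_k\|\le\epsilon\sqrt n$. An extended function is a sum of copies of one fixed element function in disjoint blocks of variables. Let the element be $C^3$ and bounded below, with a strict saddle point. From suitable starting points, the Euclidean trust-region method with exact Hessians, exact steps and the ratio test then needs $\Omega(\min\{n,\epsilon^{-2}\})$ iterations, even if its radii are chosen with full knowledge of the function. The ratio test can be dropped if one third derivative is nonzero, as it is for the extended Freudenstein–Roth function. For scalar elements the bound also covers Steihaug–Toint steps that pass the ratio test. For Morse elements with bounded level sets it is sharp up to an additive $\log\log(1/\epsilon)$ term. For elements with Lipschitz gradient, the adaptive method of Esmaeili and Kimiaei needs $O(\epsilon^{-2})$ iterations in every dimension with any bounded model matrices, so exact Hessians and steps with the best radii do not improve its dimension-free order. Finally, for explicit separable polynomials of even degree $p+2\ge4$ and uniformly random starting points in high dimension, the best order for exact steps is $\epsilon^{-2+2/p}$.

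**Keywords:** unconstrained optimization, trust-region framework, adaptive radius, separable functions, lower complexity bounds.

**AMS Subject Classification:** 90C30; 90C06; 90C60.

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x),\quad x\in\mathbf R^n, \tag{1.1}$$

where $f$ is smooth and $n$ is large. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$. A trust-region method [6] obtains a trial step $d_k$ from the subproblem

$$\text{minimize } g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\Delta_k, \tag{1.2}$$

in which the norm is Euclidean and $B_k$ equals or approximates $G_k$. For a fixed $\mu\in(0,1)$, the step is accepted if it passes the ratio test

$$f_k-f(x_k+d_k)\ge\mu\,\mathrm{pred}_k,\qquad \mathrm{pred}_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k. \tag{1.3}$$

Throughout, only accepted steps are counted as iterations.

Much work aims to save iterations by a better choice of $\Delta_k$. Sartenaer [20] treated the initial radius. Zhang et al. [25] and Shi and Guo [21] computed every radius from the current gradient and model matrix. For large problems, Esmaeili and Kimiaei [12] proposed the method ATRN. It multiplies the radius by $\gamma_1\in(0,1)$ after a rejection. After an acceptance it selects, according to the ratio of actual to predicted reduction,

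$$\Delta_{k+1}\in\big\{\max\{\gamma_2\hat R_k,\Delta_k\},\ \hat R_k,\ \max\{\gamma_3\hat R_k,\Delta_k\}\big\}. \tag{1.4}$$

Here $0<\gamma_2<1\le\gamma_3$, and $\hat R_k\ge\|g_k\|$ is a convex combination of $\|g_k\|$ and the largest recent gradient norm.

Several test problems in [12] are extended versions of classical small functions. We call

$$f(x)=\sum_{i=1}^m\phi(x^i),\qquad x=(x^1,\dots,x^m),\quad x^i\in\mathbf R^q,\quad n=mq, \tag{1.5}$$

the *extended function* with *element* $\phi$. The experiments in [12] stop when

$$\|g_k\|\le\epsilon\sqrt n. \tag{1.6}$$

This test fits the radius (1.4). For (1.5), the initial optimality gap and the squared tolerance both grow like $n$. If $\nabla\phi$ is Lipschitz, a standard argument [7, 19] therefore bounds the iterations of ATRN by $O(\epsilon^{-2})$ in every dimension, even with $B_k=I$. We ask whether exact Hessians and better radii can improve this bound.

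For an absolute gradient tolerance $\varepsilon$, Cartis et al. [2, 4] constructed functions on which Newton and classical trust-region methods need about $\varepsilon^{-2}$ iterations. When the Hessian is Lipschitz, cubic regularization [3, 18] and modified trust-region methods [8, 15, 22] achieve $O((f_0-\inf f)\varepsilon^{-3/2})$. Carmon et al. [1] showed this order to be optimal, using rotated chain functions. In the setting (1.5)–(1.6) it reads $O(n^{1/4}\epsilon^{-3/2})$. Recently, Jiang et al. [16] obtained lower bounds for two classes of radius rules, and Dragomir et al. [10] bounded from below the number of Hessian–vector queries that a deterministic method needs to leave a saddle point.

These lower bounds do not answer our question, for the following reasons:

- Their objectives are built for the purpose, so they imply nothing about a given test function.
- They restrict either the radius rule or the information available to it.
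- An information-based argument cannot apply to (1.5) with a known element, since the problem then reduces to one in $q$ variables.

Our goal is a lower bound free of these restrictions. Theorem 1 shows that *every* $C^3$ element that is bounded below and has a strict saddle point forces $\Omega(\min\{n,\epsilon^{-2}\})$ iterations from suitable starting points. It assumes $B_k=G_k$ and exact solutions of (1.2), and it holds for *every* sequence of radii whose steps pass (1.3). Theorem 2 matches the bound, up to an additive $\log\log(1/\epsilon)$ term, for Morse elements with bounded level sets. Theorem 3 gives the comparison with ATRN. Theorem 4 treats random starting points for a family of separable polynomials. None of our lower bounds covers quasi-Newton matrices.

Section 2 describes the class of methods and the hard starting points. Section 3 proves the worst-case bounds. Section 4 treats a standard test function and random starting points, and Section 5 concludes.

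## 2 Hard Starting Points: Motivation and Structure

This section replaces the radius rule by a free choice and then constructs a starting point that is slow for all choices.

Let $B_k=G_k$. A feasible $d_k$ solves (1.2) if and only if there is a $\lambda_k\ge0$ with $\lambda_k(\Delta_k-\|d_k\|)=0$ and

$$(G_k+\lambda_kI)d_k=-g_k,\qquad G_k+\lambda_kI\succeq0; \tag{2.1}$$

see [6, Section 7.2]. We call $d_k$ an *exact step* if (2.1) holds for some $\lambda_k\ge0$. Such a step solves (1.2) with $\Delta_k=\|d_k\|$, and

$$\mathrm{pred}_k=\tfrac12d_k^T(G_k+\lambda_kI)d_k+\tfrac12\lambda_k\|d_k\|^2. \tag{2.2}$$

We also consider conjugate gradient steps. Put $z_0=p_0=g_k$ and

$$z_{j+1}=z_j-\alpha_jG_kp_j,\qquad p_{j+1}=z_{j+1}+\sigma_jp_j,\qquad \sigma_j=\|z_{j+1}\|^2/\|z_j\|^2 .$$

We call $d_k=-\sum_{j=0}^{\ell}\alpha_jp_j$ a *truncated step* if $z_0,\dots,z_\ell$ are nonzero, all $\alpha_j$ are positive, and

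$$\alpha_jp_j^TG_kp_j=\|z_j\|^2\quad(j<\ell),\qquad \alpha_\ell p_\ell^TG_kp_\ell\le\|z_\ell\|^2. \tag{2.3}$$

The unpreconditioned Steihaug–Toint procedure [23, 24] returns such a step for every radius and every inner stopping rule.

---

**Algorithm 1: Trust-Region Newton Scheme with Free Radii**

**Input:** $x_0\in\mathbf R^n$ and $\epsilon\in(0,1/16]$.

**For** $k=0,1,2,\dots$

  **Step 1: {Termination}** If (1.6) holds, set $T=k$ and stop.

  **Step 2: {Step selection}** Choose any exact step (in an *exact run*) or any truncated step (in a *truncated run*).

  **Step 3: {Update}** Set $x_{k+1}=x_k+d_k$.

**End For**

---

We put $T=\infty$ if the run never stops. A run is *$\mu$-successful* if all its steps satisfy (1.3). Step 2 may use complete knowledge of $f$ and any number of discarded trials.

Cubic regularization with global model minimization also produces exact runs [3, Theorem 3.1]. Its model reduction is $\mathrm{pred}_k-\frac13\lambda_k\|d_k\|^2$, which is at least $\frac13\mathrm{pred}_k$ by (2.2). With acceptance threshold $\eta$, its runs are therefore $(\eta/3)$-successful.

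The idea of the construction is that all blocks of (1.5) share the multiplier $\lambda_k$. Let $y_*$ be a saddle point of $\phi$, let $-a<0$ be the smallest eigenvalue of $\nabla^2\phi(y_*)$, and let $v$ be a corresponding unit eigenvector. A step multiplies all small displacements from $y_*$ along $v$ by nearly the same factor $\lambda_k/(\lambda_k-a)$. A geometric progression of displacements thus remains nearly geometric, and its leading term keeps the gradient large. A large factor would use up the progression quickly, but we shall see that either (2.1) or (1.3) prevents this.

For a small $\rho>0$, define

$$J=\Big\lfloor\min\Big\{\frac m2,\ \frac{a^2\rho^2}{32q\epsilon^2}\Big\}\Big\rfloor. \tag{2.4}$$

If $J\ge1$, put $w=\lfloor m/(2J)\rfloor$, so that $m\le4Jw$. The starting point has $J$ *groups* of $2w$ blocks. For $j=0,\dots,J-1$, group $j$ consists of

$$w\text{ blocks equal to }y_*+2^{-j}\rho v\quad\text{and}\quad w\text{ blocks equal to }y_*-2^{-j}\rho v. \tag{2.5}$$

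Any remaining blocks are put at $y_*+\rho v$ and play no further role.

For gradient descent, the effect of passing saddle points one coordinate at a time is known; see Du et al. [11] and Gidel et al. [13]. Here it has to be established uniformly over all multipliers, including those for which $G_k+\lambda_kI$ is singular.

## 3 Complexity Results Analysis

This section proves the lower bound first and the upper bounds afterwards. The objective is (1.5), all starting blocks lie in a fixed compact set $Y\subset\mathbf R^q$, and $D=\max_Y\phi-\inf\phi$. Constants may depend on $\phi$, $Y$ and $\mu$, but never on $m$ or $\epsilon$. We use the following assumptions:

**(H1)** The element $\phi$ is three times continuously differentiable and bounded below.

**(H2)** There is an interior point $y_*$ of $Y$ with $\nabla\phi(y_*)=0$ at which $H=\nabla^2\phi(y_*)$ has smallest eigenvalue $-a<0$.

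**(H3)** A unit vector $v$ with $Hv=-av$ can be chosen so that $\zeta=\nabla^3\phi(y_*)[v,v,v]$ is nonzero.

Assumption (H3) is needed only to dispense with the ratio test.

Translate so that $y_*=0$. Let $Y$ contain the ball of radius $\rho_0$ about $0$, and let $L>0$ be a Lipschitz constant of $\nabla^2\phi$ on that ball. We always take

$$0<\rho\le\min\{\rho_0/2,\ a/(32L)\}.$$

A point $y\in\mathbf R^q$ is called *$s$-aligned* if

$$|s|\le\rho\quad\text{and}\quad\|y-sv\|\le(4L/a)s^2. \tag{3.1}$$

*Remark 1.* Let $y$ be $s$-aligned. Then $\|y-sv\|\le|s|/8$ and $\|\nabla\phi(y)-Hy\|\le\frac L2\|y\|^2\le a|s|/32$. Hence

$$\|y\|\le\tfrac98|s|,\quad \|\nabla^2\phi(y)-H\|\le\tfrac a{16},\quad |v^T\nabla\phi(y)|\ge\tfrac a2|s|,\quad\|\nabla\phi(y)\|\le2\|H\||s|. \tag{3.2}$$

Moreover, $v^T\nabla^2\phi(sv)v=-a+\zeta s+o(s)$, and replacing $sv$ by $y$ changes the left side by $O(s^2)$. So for any $\omega>0$ we can choose $\rho$ so small that all $s$-aligned points satisfy

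$$\big|v^T\nabla^2\phi(y)v+a-\zeta s\big|\le\omega|s|. \tag{3.3}$$

The first lemma shows that alignment is preserved with the same constant, however large the amplification is.

**Lemma 1.** *Suppose that (H1) and (H2) hold. Let $y$ be $s$-aligned, let $\lambda>a$, and let $A=\lambda/(\lambda-a)$ satisfy $A|s|\le\rho$. If*

$$(H+E+\lambda I)(y^+-y)=-\nabla\phi(y)\quad\text{with}\quad\|E\|\le L\|y\|,$$

*then $y^+$ is $As$-aligned.*

*Proof.* Put $b=(H+E)y-\nabla\phi(y)$, so that $\|b\|\le\frac32L\|y\|^2$. The step equation becomes

$$y^+=\lambda(H+\lambda I)^{-1}y+(H+\lambda I)^{-1}(b-Ey^+). \tag{3.4}$$

The matrix $\lambda(H+\lambda I)^{-1}$ has norm $A$ and maps $v$ to $Av$. Also $\|(H+\lambda I)^{-1}\|=(A-1)/a$. The last term of (3.4) therefore has norm at most $\delta(\frac32\|y\|+\|y^+\|)$, where

$$\delta=\frac La(A-1)\|y\|\le\frac98\cdot\frac{L\rho}a\le\frac1{16}.$$

Taking norms in (3.4) gives $\frac{15}{16}\|y^+\|\le\frac{35}{32}A\|y\|$, so $\|y^+\|\le\frac32A\|y\|$. The last term of (3.4) is then at most $3A\delta\|y\|$ in norm. Since $3(9/8)^2<4$,

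$$\begin{aligned}\|y^+-Asv\|&\le A\|y-sv\|+\frac{3L}aA(A-1)\|y\|^2\\&\le\frac{4L}a\big(A+A(A-1)\big)s^2=\frac{4L}a(As)^2.\qquad\square\end{aligned}$$

The next lemma allows truncated steps to be treated in the same way.

**Lemma 2.** *Let $d_k$ be a truncated step. Then $d_k=-\psi(-G_k)g_k$ for a polynomial $\psi$ that is positive on $[0,\infty)$. With $\chi(t)=1+t\psi(t)$, the following hold.*

*(i) $|1/\psi(t)-1/\psi(t')|\le|t-t'|$ for all $t,t'>0$.*

*(ii) $\chi(t)\ge\chi(a)^{1/2}$ whenever $t\ge a/2>0$.*

*(iii) If $G_k$ is diagonal and $S=\{i\mid(G_k)_{ii}\le0\}$, then $2\,\mathrm{pred}_k\ge\sum_{i\in S}\psi(-(G_k)_{ii})\,(g_k)_i^2$.*

*Proof.* Drop the index $k$. Define polynomials by $\chi_0=\pi_0=1$ and

$$\chi_{j+1}=\chi_j+\alpha_jt\pi_j,\qquad\pi_{j+1}=\chi_{j+1}+\sigma_j\pi_j .$$

They have nonnegative coefficients, and $\chi_j(0)=1$. We have $z_j=\chi_j(-G)g$ and $p_j=\pi_j(-G)g$. So we take $\psi=\sum_{j\le\ell}\alpha_j\pi_j$, which gives $\chi=\chi_{\ell+1}$. Eliminating $\pi_j$ yields

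$$\frac{\chi_{j+1}}{\alpha_j}=\Big(t+\frac1{\alpha_j}+\frac{\sigma_{j-1}}{\alpha_{j-1}}\Big)\chi_j-\frac{\sigma_{j-1}}{\alpha_{j-1}}\chi_{j-1},$$

where the terms containing $\sigma_{-1}$ are omitted. Hence the polynomials $\chi_{j+1}/(\alpha_0\cdots\alpha_j)$ are the leading principal minors of $tI+\Theta$. Here $\Theta=U^T\mathrm{diag}(1/\alpha_0,\dots,1/\alpha_\ell)U$, and $U$ is unit upper bidiagonal with superdiagonal entries $\sqrt{\sigma_j}$. Since $\Theta$ is positive definite,

$$\chi(t)=\prod_i(1+t/\theta_i),\qquad\theta_i>0.$$

This gives (ii), because $(1+\xi/2)^2\ge1+\xi$. For $t>0$ it also gives

$$\frac{t\chi'}{\chi}=\sum_i\frac{t/\theta_i}{1+t/\theta_i}\le\log\chi\le\chi-1=t\psi .$$

Thus $\psi+t\psi'=\chi'\le\chi\psi=\psi+t\psi^2$. So $0\le\psi'\le\psi^2$, which proves (i).

For (iii), we use the usual conjugate gradient relations: $z_0,\dots,z_\ell$ are orthogonal, $p_0,\dots,p_\ell$ are $G$-conjugate, and $p_j=\|z_j\|^2\sum_{i\le j}z_i/\|z_i\|^2$. In particular $g^Tp_j=\|z_j\|^2$, so (2.3) gives $2\,\mathrm{pred}\ge\sum_j\alpha_j\|z_j\|^2$.

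Let $\tilde g$ agree with $g$ on $S$ and vanish elsewhere. We may assume $\tilde g\ne0$. Since $\chi_i\ge1$ on $[0,\infty)$, we have $\tilde g^Tz_i\ge\|\tilde g\|^2$. By Bessel's inequality,

$$\|\tilde g\|^2\sum_{i\le j}\frac{\tilde g^Tz_i}{\|z_i\|^2}\le\sum_{i\le j}\frac{(\tilde g^Tz_i)^2}{\|z_i\|^2}\le\|\tilde g\|^2 .$$

Therefore $\tilde g^Tp_j\le\|z_j\|^2$, and so $-\tilde g^Td\le2\,\mathrm{pred}$. This is (iii). $\square$

In a truncated run, define $\lambda_k=a+1/\psi_k(a)$, where $\psi_k$ is the polynomial of Lemma 2 at iteration $k$. For both kinds of run, put

$$A_k=\begin{cases}\lambda_k/(\lambda_k-a),&\text{if }\lambda_k>a;\\ \infty,&\text{otherwise,}\end{cases}\qquad s_{k,j}=2^{-j}\rho\prod_{l<k}A_l .$$

Note that $A_k>1$. We say that group $j$ is *waiting* at iteration $k$ if $s_{k,j}\le\rho$. The waiting group with the smallest index is the *front group*.

**Lemma 3.** *Suppose that (H1) and (H2) hold and $J\ge1$. Consider an exact run, or a truncated run with $q=1$, from (2.5). If group $j$ is waiting at iteration $k$, then $w$ of its blocks are $s_{k,j}$-aligned and the other $w$ are $(-s_{k,j})$-aligned. If any group is waiting, the front group has $s_{k,j}>\rho/2$ and (1.6) fails.*

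*Proof.* The first claim holds at $k=0$ and follows by induction from Lemma 1. For an exact step take $E=\nabla^2\phi(y)-H$. For a truncated step with $q=1$, put $t=-\phi''(y)>0$ and $E=1/\psi_k(t)-1/\psi_k(a)$. Then $H+E+\lambda_k=1/\psi_k(t)$, and Lemma 2(i) gives $|E|\le|t-a|\le L|y|$.

Since $s_{k,0}\ge\rho$ and $s_{k,j}=s_{k,j-1}/2$, the front group has $s_{k,j}>\rho/2$. By (3.2) and (2.4),

$$\|g_k\|^2>2w\Big(\frac{a\rho}4\Big)^2\ge\frac{na^2\rho^2}{32qJ}\ge\epsilon^2n.\qquad\square$$

We can now prove the lower bound.

**Theorem 1.** *Suppose that (H1) and (H2) hold, and consider one of the following classes of runs of Algorithm 1:*

*(a) all exact runs, if (H3) holds;*

*(b) all $\mu$-successful exact runs;*

*(c) all $\mu$-successful truncated runs, if $q=1$.*

*There is a constant $c>0$ with the following property. For every $m$ and $\epsilon$ there is an $x_0\in Y^m$ such that every run of the class from $x_0$ has*

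$$T\ge\big\lfloor c\min\{n,\epsilon^{-2}\}\big\rfloor .$$

*Proof.* In each case we fix $\rho$ independently of $m$ and $\epsilon$. If $J=0$, the claim is trivial for small $c$. Otherwise start from (2.5), and assume $T<\infty$. Let $K$ be the first iteration at which no group is waiting. By Lemma 3, $1\le K\le T$, and by definition

$$\prod_{k<K}A_k>2^{J-1}. \tag{3.5}$$

It suffices to bound $K/J$ below by a positive constant. In cases (b) and (c), summing (1.3) gives

$$\sum_{k<K}\mathrm{pred}_k\le mD/\mu\le4JwD/\mu. \tag{3.6}$$

(a) Choose $\rho$ so that (3.3) holds with $\omega=|\zeta|/2$. Let $k<K$. The front group has blocks on both sides of the saddle point, so one of them satisfies $v^T\nabla^2\phi(y)v\le-a-|\zeta|\rho/4$. Since $G_k+\lambda_kI\succeq0$, we get $\lambda_k\ge a+|\zeta|\rho/4$. Hence $A_k\le\bar A=1+4a/(|\zeta|\rho)$, and (3.5) gives $K(1+\log_2\bar A)>J$.

(b) By (a) we may assume $\zeta=0$. Choose $\omega>0$ so small that

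$$\Gamma=\frac a4\Big(\frac{a^2}{16\,\omega\|H\|}\Big)^2\ge\frac{4D}\mu,$$

and then choose $\rho$ so that (3.3) holds. Each group $j$ has a last iteration $k<K$ at which it is waiting. Write $s=s_{k,j}$ for that iteration. Call the group *expensive* if $\lambda_k-a\le\omega s$, and *cheap* otherwise.

Let $y$ be a block of an expensive group at that iteration, let $d$ be its step, and let $W=\nabla^2\phi(y)+\lambda_kI\succeq0$. By (3.3), $v^TWv\le2\omega s$. Using $Wd=-\nabla\phi(y)$, (3.2) and the Cauchy–Schwarz inequality for $W$, we obtain

$$\frac{a^2s^2}4\le(v^TWd)^2\le(v^TWv)(d^TWd)\le2\omega s\cdot2\|H\|s\,\|d\| .$$

So $\|d\|\ge a^2/(16\omega\|H\|)$. Also $\lambda_k\ge a/2$, by $W\succeq0$ and (3.2). By (2.2), each block of an expensive group therefore contributes at least $\Gamma$ to $\mathrm{pred}_k$, and the group contributes at least $2w\Gamma$. By (3.6), at most $J/2$ groups are expensive.

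For a cheap group we have $\lambda_k>a$ and

$$\rho<A_ks=s+\frac{as}{\lambda_k-a}\le\rho+\frac a\omega .$$

For fixed $k$, the numbers $A_ks_{k,j}$ form a geometric progression with ratio $1/2$. So each iteration is the last waiting iteration of at most $N_0=1+\log_2(1+a/(\omega\rho))$ cheap groups. Hence $KN_0\ge J/2$.

(c) Fix any admissible $\rho$, and let $k<K$. Here $A_k=1+a\psi_k(a)$. By (3.2), the $2w$ coordinates of the front group have $t=-\phi''(y)\in[a/2,2a]$ and $|\phi'(y)|\ge a\rho/4$. Lemma 2(ii) gives $\psi_k(t)\ge(\sqrt{A_k}-1)/(2a)$. Lemma 2(iii) then gives

$$\mathrm{pred}_k\ge\frac{wa\rho^2}{32}\big(\sqrt{A_k}-1\big).$$

By (3.6), $\sum_{k<K}(\sqrt{A_k}-1)\le C_0J$ with $C_0=128D/(\mu a\rho^2)$. The arithmetic–geometric mean inequality and (3.5) yield $2^{J-1}<(1+C_0J/K)^{2K}$. With $\xi=K/J\ge1/J$, this implies

$$1<\xi+2\xi\log_2(1+C_0/\xi).$$

The right side tends to $0$ as $\xi\to0$, so $\xi$ is bounded below by a positive constant. $\square$

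*Remark 2.* Take $n$ of order $\epsilon^{-2}$. Theorem 1 then shows that the exponent $1/4$ in the bound $O(n^{1/4}\epsilon^{-3/2})$ cannot be lowered for any method producing such runs, even on a single element satisfying (H1) and (H2). This includes cubic regularization with global model minimization.

We turn to upper bounds, beginning with a constant multiplier.

**Lemma 4.** *Suppose that (H1) holds and $\phi$ has bounded level sets. For every sufficiently large $\Lambda$, independent of $m$, the choice $\lambda_k=\Lambda$ defines a $\mu$-successful exact run from any $x_0\in Y^m$. No block increases its value of $\phi$, and*

$$f_k-f_{k+1}\ge\frac{\mu}{3\Lambda}\|g_k\|^2. \tag{3.7}$$

*In particular, $T\le3\Lambda D/(\mu\epsilon^2)$.*

*Proof.* Let $\Omega=\{y\mid\phi(y)\le\max_Y\phi\}$. Let $M$ bound the first three derivatives of $\phi$ within distance $1$ of $\Omega$, and let $\Lambda\ge2M/(1-\mu)$. A block in $\Omega$ takes a step $d$ with $\|d\|\le M/(\Lambda-M)\le1$. Its predicted reduction is at least $\Lambda\|d\|^2/2$, and its actual reduction differs from the predicted one by at most $M\|d\|^3/6$. So each block passes the ratio test by itself and stays in $\Omega$. Finally, (2.2) gives $\mathrm{pred}_k\ge\|g_k\|^2/(2(M+\Lambda))\ge\|g_k\|^2/(3\Lambda)$. The bound on $T$ follows by summation. $\square$

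Each of the next two theorems needs one further assumption:

**(H4)** The level sets of $\phi$ are bounded, and $\phi$ is a Morse function: its Hessian is nonsingular at every critical point.

**(H5)** The gradient of $\phi$ is Lipschitz continuous on $\mathbf R^q$ with constant $L_g$.

Let $T^*(m,\epsilon)$ be the supremum over $x_0\in Y^m$ of the least $T$ among $\mu$-successful exact runs from $x_0$. It is the worst-case cost of the best radii. The constant-radius argument below is of the kind used for strict saddle functions by Goyens and Royer [14].

**Theorem 2.** *Suppose that (H1), (H2) and (H4) hold. There are constants $c,C>0$ such that*

$$\big\lfloor c\min\{n,\epsilon^{-2}\}\big\rfloor\le T^*(m,\epsilon)\le C\min\{n+\log\log(1/\epsilon),\ \epsilon^{-2}\}.$$

*Moreover, let the ball in (1.2) be replaced by the product $\max_i\|d^i\|\le\delta$, for a suitable constant $\delta$. Then the exact solutions with $B_k=G_k$ pass (1.3) and reach (1.6) within $C\log\log(1/\epsilon)$ iterations, for every $m$ and every $x_0\in Y^m$.*

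*Proof.* Theorem 1 gives the lower bound and Lemma 4 gives the bound $C\epsilon^{-2}$.

For the other bounds, choose a noncritical value $b>\max_Y\phi$ and put $\Omega=\{y\mid\phi(y)\le b\}$. Let $M\ge1$ bound the first three derivatives of $\phi$ within distance $1$ of $\Omega$. By compactness there is a $\sigma\in(0,1]$ such that

$$y\in\Omega,\ \ \|\nabla\phi(y)\|\le\sigma\quad\Longrightarrow\quad\phi(y)\le b-\sigma,\ \ |\lambda_{\min}(\nabla^2\phi(y))|\ge\sigma. \tag{3.8}$$

Solve (1.2) exactly with $B_k=G_k$ and the constant radius $\delta=(1-\mu)\sigma/M$.

We first show that all blocks stay in $\Omega$. Let a block $y\in\Omega$ take the step $d$. If $\|\nabla\phi(y)\|\le\sigma$, then $\phi(y+d)\le b-\sigma+M\delta\le b$. Otherwise, note from (2.1) that $d$ minimizes the block's own model on the ball of radius $\|d\|$. Comparison with the steepest descent step of the same length gives

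$$\phi(y)-\phi(y+d)\ge\sigma\|d\|-\tfrac12M\|d\|^2-\tfrac16M\|d\|^3\ge0 .$$

If $\|g_k\|>\sigma$ or $\lambda_{\min}(G_k)\le-\sigma$, then $\mathrm{pred}_k\ge\sigma\delta^2/2$, by comparison with a step of length $\delta$ along $-g_k$ or along an eigenvector. Otherwise (3.8) gives $G_k\succeq\sigma I$, and $\mathrm{pred}_k\ge\sigma\|d_k\|^2/2$ by (2.2). The model error is at most $M\|d_k\|^3/6\le(1-\mu)\sigma\|d_k\|^2/6$. Hence (1.3) always holds.

Each step thus lowers $f$ by at least $\mu\sigma\delta^2/2$, unless $G_k\succeq\sigma I$ and $\|d_k\|<\delta$. So this exception occurs at some $k_0\le2mD/(\mu\sigma\delta^2)$. There $d_{k_0}$ is the Newton step, and

$$\|g_{k_0+1}\|\le\tfrac12M\|d_{k_0}\|^2\le\sigma,\qquad G_{k_0+1}\succeq(\sigma-M\delta)I\succeq0 .$$

By (3.8), $G_{k_0+1}\succeq\sigma I$. The next Newton step has length at most $M\|d_{k_0}\|^2/(2\sigma)<\delta$, so the argument repeats. By induction, $M\|d_{k_0+l}\|/(2\sigma)\le2^{-2^l}$ and $\|g_{k_0+l+1}\|\le2^{-2^l}$ for all $l\ge0$. Hence $\|g_k\|\le\epsilon$ for all $k\ge C(m+\log\log(1/\epsilon))$.

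With the product constraint the subproblem splits into blocks. The last claim follows by applying the case $m=1$ to each block. $\square$

The product constraint is the simplest structured trust region in the sense of Conn et al. [5]. Theorem 2 shows that the cost found in Theorem 1 is caused by the shape of the region.

Next we bound the cost of ATRN. Lemma 4 of [12] states an inequality of the required type, but its proof does not account for the radius reductions in the inner loop. We therefore give the standard argument.

**Theorem 3.** *Suppose that (H1) and (H5) hold. Let ATRN use matrices with $\|B_k\|\le M$ and feasible trial steps with $\mathrm{pred}_k\ge\beta\|g_k\|\min\{\Delta_k,\|g_k\|/M\}$, where $\beta>0$. Then it reaches (1.6) within $C\epsilon^{-2}$ iterations, where $C$ does not depend on $m$, $\epsilon$, $\Delta_0$ or $x_0\in Y^m$. If (H2) also holds, then $\sup_mT^*(m,\epsilon)\ge\lfloor c\epsilon^{-2}\rfloor$.*

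*Proof.* The actual and predicted reductions differ by at most $\frac12(L_g+M)\Delta_k^2$. So a trial is accepted if $\Delta_k\le\kappa\|g_k\|$, where

$$\kappa=\min\{1/M,\ 2\beta(1-\mu)/(L_g+M)\}.$$

By (1.4), the first trial radius at an iteration $k\ge1$ is at least $\gamma_2\|g_{k-1}\|$. Before termination, the accepted radius is therefore at least $\kappa'\epsilon\sqrt n$, with $\kappa'=\min\{\gamma_2,\gamma_1\kappa\}$. Each such iteration lowers $f$ by at least $\mu\beta\kappa'\epsilon^2n$, while the total decrease is at most $nD$. This proves the first claim. The second follows from Theorem 1(b) with $n\ge\epsilon^{-2}$. $\square$

For example, $\phi(t)=t^2/4+\cos t$ satisfies (H1), (H2) and (H5) with $y_*=0$ and $Y=[-1,1]$. In the worst case over dimensions and starting points, $\mu$-successful exact runs with the best radii gain at most a constant factor over ATRN with $B_k=I$.

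## 4 Test Problems and Random Starting Points

We first apply the results to a standard test function. The Freudenstein–Roth element [17] is half the sum of the squares of

$$y_1-13+((5-y_2)y_2-2)y_2\quad\text{and}\quad y_1-29+((y_2+1)y_2-14)y_2 .$$

**Corollary 1.** *The Freudenstein–Roth element satisfies (H1)–(H4), with $Y$ any compact neighbourhood of its saddle point. Hence its extended function has starting points from which every exact run, with or without an acceptance test, needs at least $\lfloor c\min\{n,\epsilon^{-2}\}\rfloor$ iterations.*

*Proof.* Taking the half-sum and half-difference of the two residuals gives $\phi=S^2+Q^2$, where

$$S=y_1+3y_2^2-8y_2-21,\qquad Q=y_2^3-2y_2^2-6y_2-8 .$$

The level sets are bounded. The critical points are given by $S=0$ and $y_2\in\{4,(2\pm\sqrt{22})/3\}$, and in the coordinates $(S,y_2)$ they are seen to be nondegenerate.

Let $y_*$ be the critical point with $y_2=(2+\sqrt{22})/3$. This value minimizes $Q$ on $[0,\infty)$, so the value $Q_*$ of $Q$ there satisfies $Q_*\le Q(2)=-20$. With $b=2\sqrt{22}-4\in(5,6)$,

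$$H=2\begin{pmatrix}1&b\\ b&b^2+2\sqrt{22}\,Q_*\end{pmatrix}.$$

This matrix has negative determinant, so (H2) holds. The eigenvector $(\xi,1)$ for $-a$ satisfies $2(\xi+b)=-a\xi$. Hence $\xi+b=ab/(2+a)<6$. Along $y_*+t(\xi,1)$ we have $S=(\xi+b)t+3t^2$ and $Q=Q_*+\sqrt{22}\,t^2+t^3$. The coefficient of $t^3$ in $\phi$ is $6(\xi+b)+2Q_*<36-40<0$, which gives (H3). $\square$

Some blocks of (2.5) are exponentially close to the saddle point. We now show that, at a degenerate critical point, a random start already forces a polynomial number of iterations.

Let $q=1$ and $u=-\phi'$. Assume that

$$u\in C^2[0,\rho],\qquad u(0)=u'(0)=0,\qquad u''>0\text{ on }(0,\rho]. \tag{4.1}$$

Then $\tau(t)=\int_t^\rho ds/u(s)$ is a decreasing bijection from $(0,\rho]$ to $[0,\infty)$. It is the time that the gradient flow takes to move from $t$ to $\rho$. The next proof uses a bounded distortion estimate of the kind familiar in one-dimensional dynamics [9].

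**Lemma 5.** *Suppose that (4.1) holds. There are constants $h,c_0>0$ with the following property for all $J$ and $w>0$. If each of the cells*

$$I_j=\tau^{-1}\big([jh,(j+1)h)\big),\qquad j=0,\dots,J-1,$$

*contains at least $w$ coordinates of $x_0$, then every exact run satisfies $\|g_k\|^2\ge w\,u(\rho/2)^2$ at each of its iterations $k\le c_0J-1$.*

*Proof.* Put $\lambda_*=u'(\rho/2)$. For $\lambda\ge\lambda_*$, consider

$$\Phi_\lambda(t)=t+\frac{u(t)}{\lambda-u'(t)}\qquad\text{on }\{t\in[0,\rho]\mid u'(t)<\lambda\}.$$

By (2.1), an exact step with multiplier $\lambda$ maps a coordinate $t$ in this interval to $t^+=\Phi_\lambda(t)$. We have $\Phi_\lambda(0)=0$ and

$$\Phi_\lambda'(t)=\frac{\lambda+(t^+-t)u''(t)}{\lambda-u'(t)}>0 .$$

At the right end of its domain, $\Phi_\lambda$ either exceeds $\rho$ or tends to infinity. So it has an increasing inverse $\Psi_\lambda:[0,\rho]\to[0,\rho]$.

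We need two estimates for $0<t<t^+\le\rho$. First, convexity gives $u(t^+)\ge u(t)\lambda/(\lambda-u'(t))$. With $M=\max_{[0,\rho]}u''$, it follows that

$$\frac{d\tau(t^+)}{d\tau(t)}=\frac{\Phi_\lambda'(t)u(t)}{u(t^+)}\le1+\frac{(t^+-t)u''(t)}\lambda\le\exp\Big(\frac{M(t^+-t)}{\lambda_*}\Big). \tag{4.2}$$

Second, define $t_*<\rho/2$ by $u'(t_*)=\lambda_*/2$. If $t\le t_*$, then $\tau(t)-\tau(t^+)\le(t^+-t)/u(t)\le2/\lambda_*$. If $t>t_*$, the same difference is at most $\tau(t_*)$. Thus

$$\tau(t)-\tau(t^+)\le C_1=\max\{2/\lambda_*,\ \tau(t_*)\}. \tag{4.3}$$

Set $h=\frac12\tau(\rho/2)e^{-M\rho/\lambda_*}$ and $c_0=h/C_1$. Let $k\le c_0J-1$, and assume inductively that $\lambda_0,\dots,\lambda_{k-1}\ge\lambda_*$. Every coordinate that starts in the interval

$$V=\Psi_{\lambda_0}\circ\cdots\circ\Psi_{\lambda_{k-1}}\big([\rho/2,\rho]\big)$$

lies in $[\rho/2,\rho]$ at iteration $k$. The increments $t^+-t$ along a trajectory from $V$ sum to at most $\rho$. So by (4.2) and the chain rule, $\tau(V)$ has length at least $2h$. By (4.3), $\tau(V)\subset[0,(k+1)C_1]\subset[0,Jh]$.

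Hence $V$ contains a cell, and at least $w$ coordinates of $x_k$ lie in $[\rho/2,\rho]$. This gives the gradient bound. Since $G_k+\lambda_kI\succeq0$, it also gives $\lambda_k\ge\lambda_*$, which continues the induction. $\square$

**Theorem 4.** *Let $p\ge2$ be even, let*

$$f(x)=\sum_{i=1}^n\Big(\frac{(x^i)^{p+2}}{p+2}-\frac{(x^i)^{p+1}}{p+1}\Big),$$

*and let $x_0$ be uniformly distributed on $[0,1]^n$. There are constants $c,C,\epsilon_0>0$ such that the following hold for all $n$ and all $\epsilon\le\epsilon_0$.*

*(a) With probability at least $1-\epsilon^{-2}e^{-n\epsilon^2}$, every exact run from $x_0$, with or without an acceptance test, has $T\ge c\,\epsilon^{-2+2/p}$.*

*(b) The $\mu$-successful exact run with a suitable constant multiplier has $\mathbf E\,T\le C\epsilon^{-2+2/p}$.*

*Proof.* (a) Here $u(t)=t^p(1-t)$, and (4.1) holds with $\rho=1/4$. On $(0,\rho]$ we have $\frac34t^p\le u(t)\le t^p$, so $\tau(t)\ge(t^{1-p}-\rho^{1-p})/(p-1)$. For $J\ge1$, the inequality $\tau(t)\le Jh$ therefore implies that $u(t)$ is at least a constant multiple of $J^{-p/(p-1)}$. Since $|dt|=u\,|d\tau|$, each of the $J$ cells has length at least

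$$\nu=c_1J^{-p/(p-1)}$$

for a constant $c_1>0$. Let $J$ be the largest integer for which $\nu\ge3\epsilon^2/u(1/8)^2$. For small $\epsilon$, this $J$ is of order $\epsilon^{-2+2/p}$. Also $\nu\ge8\epsilon^2$, and $J\le1/\nu\le\epsilon^{-2}$ because the cells are disjoint.

By Chernoff's inequality, a given cell contains fewer than $n\nu/2$ coordinates with probability at most $e^{-n\nu/8}\le e^{-n\epsilon^2}$. So with the stated probability, Lemma 5 applies with $w=n\nu/2$. It gives $\|g_k\|^2\ge\frac32\epsilon^2n$ for $k\le c_0J-1$. Hence $T\ge\lfloor c_0J\rfloor$.

(b) Apply Lemma 4 with $Y=[0,1]$ and $\Lambda\ge1+\max_{[0,1]}|u'|$. A coordinate $t\in[0,1]$ then moves to a point $t^+$ with

$$t+u(t)/(2\Lambda)\le t^+\le t+u(t)\le1 .$$

Below, $C$ denotes constants that may change from line to line. While the coordinate lies in $[s,2s]\cap[0,1/2]$, it gains at least $s^p/(4\Lambda)$ per step. Summing over $s=t_0,2t_0,4t_0,\dots$ shows that a coordinate starting at $t_0>0$ reaches $[1/2,1]$ within $Ct_0^{1-p}$ steps. From then on, $1-t$ contracts at least by the factor $1-2^{-p-1}/\Lambda$ per step. Since $\phi(t)-\min\phi\le1-t$ on $[0,1]$, we obtain

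$$\mathbf E\,(f_k-\min f)\le Cnk^{-1/(p-1)},\qquad k\ge1,$$

where the iteration is continued past $T$ if necessary. If $T\ge2k$, then (3.7) gives $f_k-\min f\ge k\mu\epsilon^2n/(3\Lambda)$. By Markov's inequality,

$$\mathbf P(T\ge2k)\le\min\{1,\ C\epsilon^{-2}k^{-p/(p-1)}\}.$$

Summation over $k$ gives (b). $\square$

*Remark 3.* Part (a) uses only independence of the coordinates and a positive lower bound for their density on $(0,\rho]$. With other constants it therefore holds for standard Gaussian starting points. It also applies to a $C^\infty$ element with $u(t)=e^{-1/t}$ on $(0,1/4]$. In that case $\tau(t)\sim t^2e^{1/t}$ as $t\to0$, so the cells have length at least $c_1/(J\log^2J)$ for $J\ge2$. The lower bound for this single element is then $c\,\epsilon^{-2}/\log^2(1/\epsilon)$.

## 5 Concluding Remarks

For an extended function whose element is $C^3$, bounded below and has a strict saddle point, no choice of Euclidean radii brings exact steps that pass the ratio test below order $\min\{n,\epsilon^{-2}\}$ in the worst case. For Morse elements with bounded level sets this order is attained up to an additive $\log\log(1/\epsilon)$ term, and a product trust region removes the dependence on $n$. For elements with Lipschitz gradient, the rule of Esmaeili and Kimiaei already attains the dimension-free order $\epsilon^{-2}$ without second derivatives. For the polynomials of Theorem 4, exponents arbitrarily close to $2$ occur from random starting points in high dimension.

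The constants have not been optimized, and the bounds are not predictions of iteration counts at particular dimensions. The lower bounds do not cover line searches along the step, truncated steps with $q\ge2$, or quasi-Newton matrices such as the limited memory BFGS matrices used in the experiments of [12]. We leave these cases open.
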